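\documentclass[10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\rs}{\setminus}

\title{Bundled matchings and Pfaffian identities: Faster maxcut on contraction apex graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:} Given $k$ edges whose contraction makes a graph of size $N$ planar, Fang, Shao and Wu find a maximum cut in time $O(2^kN^{3/2}\log N)$. We lower the base of the exponential whenever the ends of these edges have bounded average degree. The algorithm is deterministic. It applies to integer weights that are polynomially bounded on the edges at these vertices, and to all real weights if arithmetic has unit cost. Under the same conditions on the weights, we obtain time $2^{o(k)}N^{O(1)}$ when the ends have bounded maximum degree and the graph has $o(k^2)$ vertices. For a graph drawn with $k$ crossings we obtain time $1.982^kN^{O(1)}$, where the bound on integer weights is needed only for one edge of each crossing. For real weights without unit-cost multiplication, we obtain $O(N^{3/2}\log N+2^kN\log N)$ at bounded average degree.

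\medskip
\noindent\textbf{Keywords:} maxcut, contraction apex graphs, crossing number, Pfaffians, covering codes, Fixed-Parameter Tractable algorithm.}

\section{Introduction}\label{s1}

In the maxcut problem we split the vertices of an edge-weighted graph into two sides so as to maximize the weight of the edges between the sides. The problem is NP-hard, but Hadlock \cite{Had} solved its planar case in polynomial time by converting it to a matching problem. Fang, Shao and Wu \cite{FSW} extended this conversion to graphs that become planar when $k$ given edges are contracted. For non-negative weights their algorithm takes time $O(2^kN^{3/2}\log N)$, where $N$ is the number of vertices plus the number of edges. They later allowed weights of either sign \cite{FSW2}.

The factor $2^k$ comes from solving one planar instance for each of $2^k$ binary choices. The algorithms for graphs drawn with $k$ crossings \cite{Chi,Kob} branch in the same way and have the same bound. We show that the planar instances need not be examined one at a time. Their generating functions are principal Pfaffians of a single matrix, and the quadratic identities between Pfaffians let us add up a Hamming ball of instances faster than we could list it.

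\paragraph{\bf Our contribution.} We give three deterministic algorithms. The first lowers the base of the exponential, the second is subexponential on a smaller class, and the third lowers the polynomial factor. All three depend on the degrees at the contracted edges.

\begin{definition}\label{def11}
A graph $G=(V,E)$ is $k$-contraction apex if $G/P$ is planar for some $P\subseteq E$ with $|P|\le k$. Choose a root in each component of $(V,P)$, and write $\rho(v)$ for the root of the component of $v$. The other vertices, of which there are at most $k$, are called free. The degree of a free vertex is the number of its incident edges of nonzero weight.
\end{definition}

We state the first two results in the following two models.
\begin{itemize}
\item In the \emph{bit model}, the weights are integers written in binary, and $|w(e)|\le W$ for every edge $e$ at a free vertex. The other weights are unrestricted. The notation $O^*$ hides a polynomial in $W$ and the input length.
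\item In the \emph{arithmetic model}, the weights are arbitrary reals, and $+,-,\times,\div$ and comparisons have unit cost. Here $O^*$ hides a polynomial in $N$. The numbers that occur may have exponentially many digits.
\end{itemize}

Our main theorem is the following.

\begin{theorem}\label{thm11}
For every integer $s\ge2$ there is a constant $c_s<2$, with $c_2=1.982$, such that the following holds in both models. Suppose $G$ is $k$-contraction apex, $P$ is given, and $\ell$ of the free vertices have degree at most $s$. Then a maximum cut can be found in time $O^*(2^{k-\ell}c_s^{\ell})$.
\end{theorem}

If the free vertices have average degree at most $s$, then at least half of them have degree at most $2s$. The time is then $O^*(c^k)$ with $c=\sqrt{2c_{2s}}<2$.

\begin{theorem}\label{thm12}
For every $s$ and every $\varepsilon>0$ there is $\delta>0$ such that the following holds in both models. Suppose $G$ is $k$-contraction apex, $P$ is given, every free vertex has degree at most $s$, and deleting the free vertices leaves a graph of treewidth at most $\delta k$. Then a maximum cut can be found in time $O^*(2^{\varepsilon k})$.
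\end{theorem}

Deleting the free vertices leaves a subgraph of $G/P$. This subgraph is planar, so its treewidth is $O(\sqrt{|V|})$. Hence the time is $O^*(2^{o(k)})$ when $s$ is fixed and $|V|=o(k^2)$.

The third result holds for real weights in the setting of \cite{FSW,FSW2}, and never multiplies two weights.

\begin{theorem}\label{thm13}
Suppose $G$ is $k$-contraction apex with real weights, $P$ is given, and the free vertices have average degree $\bar s$. Then a maximum cut can be found in time $O(N^{3/2}\log N+2^k(\bar s+1)N\log N)$.
\end{theorem}

A crossing gives a free vertex of degree at most two. Section \ref{s7} therefore improves the bounds of \cite{Chi,Kob,FSW} for drawings with $k$ crossings, with no condition on the degrees of the graph.

\paragraph{\bf Related work.} Dahn, Kriege and Mutzel \cite{DKM} obtained the factor $3^k$ for 1-planar drawings with $k$ crossings. Chimani et al.\ \cite{Chi} and Kobayashi et al.\ \cite{Kob} obtained $2^k$ for all drawings. We know of no published algorithm with a smaller base for either parameter.

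Several of our ingredients come from earlier work. Encoding planar cuts by a Pfaffian goes back to Kasteleyn \cite{Kas} and Fisher \cite{Fis}. Galluccio, Loebl and Vondr\'ak \cite{GLV} read maximum cuts off such generating functions. Searching the balls of a covering code is the method of Dantsin et al.\ \cite{Dan} for satisfiability. The closest technique to Theorem \ref{thm11} is that of \cite{Cnt}, which counts Hamiltonian cycles by grouping subsets by Hamming distance and treating their matrices as low-rank updates of a common center. We evaluate a ball by the recurrence of Lemma \ref{lem42}.

Theorem \ref{thm12} rests on Lemma \ref{lem62}, which is a form of the recent refutation of the counting Exponential Time Hypothesis \cite{ETH}. We claim no novelty for that lemma. Theorem \ref{thm13} uses the vertex insertions of Lipton and Tarjan \cite{LT}.

\paragraph{\bf Organization of this paper.} Section \ref{s2} recalls the planar case. Section \ref{s3} converts maxcut to a matching problem with bundled edges. Section \ref{s4} sums Pfaffians over a Hamming ball, and Section \ref{s5} proves Theorem \ref{thm11}. Section \ref{s6} proves Theorems \ref{thm13} and \ref{thm12}, with one lemma deferred to Appendix \ref{a1}. Section \ref{s7} treats crossings.

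\paragraph{\bf Basic assumptions.} The input graph is simple, $n=|V|$, $m=|E|$ and $N=n+m$. Weights may have either sign. A cut is a map $x:V\to\{0,1\}$, and an edge is cut if its ends receive different values. Hidden constants may depend on $s$ and $\varepsilon$. We write $h$ for the binary entropy function.

In the arithmetic model we first apply the algorithm of Frank and Tardos \cite{FT}. In polynomially many operations it replaces $w$ by an integer vector with polynomially many digits, preserving the sign of $w\cdot b$ for all $b\in\{0,\pm1\}^E$. It runs on real input as well, because it only rounds normalized vectors to polynomially many digits, which can be done by binary search. Maximum cuts and zero weights are preserved. So in both models we may assume integer weights.

\section{The conversion on planar graphs}\label{s2}

Let $T$ be a weighted simple plane triangulation with at least four vertices. Its dual is cubic. Let $H$ be the cubic planar graph obtained by replacing each vertex of the dual by a triangle. Each edge $e$ of $T$ corresponds to an edge $e^*$ of $H$ between two of these triangles, and the edges $e^*$ are pairwise disjoint. Give $e^*$ the cost $c(e^*)=w(e)$, and give the triangle edges cost zero.

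\begin{lemma}[Fisher \cite{Fis}]\label{lem21}
The cuts of $T$, up to exchanging the sides, are in bijection with the perfect matchings $M$ of $H$, where $e$ is uncut if and only if $e^*\in M$. The weight of the cut is $w(E(T))-c(M)$.
\end{lemma}

\begin{proof}
The face boundaries span the cycle space. So an edge set is the set of uncut edges of a cut exactly when it contains one or three edges of every face. These are exactly the sets whose duals extend to a perfect matching by triangle edges, and the extension is unique.
\end{proof}

The Pfaffian of a skew-symmetric matrix $K$ with ordered indices is a sum over the perfect matchings $M$ of the indices. The term of $M$ is $\prod_{\{a<b\}\in M}K_{ab}$, multiplied by $-1$ for every two interleaved pairs of $M$. The empty matrix has Pfaffian $1$.

\begin{theorem}[Kasteleyn \cite{Kas}]\label{thm22}
For a simple planar graph with ordered vertices, one can compute in polynomial time a skew-symmetric signing of the adjacency matrix such that all nonzero terms of its Pfaffian have the same sign.
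\end{theorem}

Multiply the entry of each edge $e$ by $\tau^{-c(e)}$. The Pfaffian becomes $\pm\sum_M\tau^{-c(M)}$, and for large $\tau$ its magnitude determines the least cost. The same is true of a sum of such Pfaffians with a common sign. This is how we will compare many planar instances at once.

\section{Converting weighted maxcut to bundled matching}\label{s3}

\begin{problem}[bundled matching]\label{prb31}
We are given a simple planar graph $H$ of maximum degree three with edge costs $c$. We are also given disjoint nonempty edge sets $E_1,\dots,E_k$, called bundles, whose union is a matching. A perfect matching is consistent of type $Y\subseteq[k]$ if it avoids $E_j$ for $j\in Y$ and contains $E_j$ for $j\notin Y$. Find a consistent matching of least cost.
\end{problem}

Let $B_j$ be the set of ends of the edges of $E_j$, and put $B_Y=\bigcup_{j\in Y}B_j$. Let $V_0=V(H)\rs B_{[k]}$, and let $H_0$ be $H$ without the bundle edges. Then the consistent matchings of type $Y$ are the perfect matchings of $H_0[V_0\cup B_Y]$, extended by the bundles $E_j$ with $j\notin Y$.

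In Theorems \ref{thm11} and \ref{thm13} we may assume that there are exactly $k$ free vertices $u_1,\dots,u_k$.

\begin{lemma}\label{lem32}
For each $j$, let $s_j\ge1$ be at least the degree of $u_j$. In time $O(N+\sum_js_j)$ we can construct an instance of Problem \ref{prb31} with $|E_j|=s_j$ and $V_0\ne\emptyset$ such that:

(a) Every type occurs, and a cheapest consistent matching yields a maximum cut of $G$ in linear time.

(b) In the bit model, for every perfect matching $M$ and every collection of bundles, there is a perfect matching of cost at most $c(M)+mW$ that contains these bundles and agrees with $M$ on the other bundles.
\end{lemma}

\begin{proof}
We build a graph on the roots and on copies of the free vertices. For each edge $e$ of nonzero weight and each free end $v$ of $e$, create a copy $v_e$. If $v$ is a root, put $v_e=v$. Represent $e=vv'$ by the edge $v_ev'_e$ of weight $w(e)$. Add isolated copies until $u_j$ has $s_j$ copies. Finally, join each copy of $v$ to $\rho(v)$ by an edge of weight zero, unless that edge is already present. Call the edge between a copy and its root a \emph{tie}.

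This graph is simple. It is also planar, since it arises from $G/P$ by deleting edges, adding loops, subdividing edges and adding pendant edges. Complete it to a triangulation $T$ with edges of weight zero, adding vertices if it has fewer than four. Construct $H$ as in Section \ref{s2}, and let $E_j$ consist of the duals of the ties of $u_j$. The ties form a forest, so some edge of $T$ is not a tie, and $V_0\neq\emptyset$.

By Lemma \ref{lem21}, consistent matchings correspond to the cuts of $T$ in which all copies of each free vertex lie on one side. These give exactly the cuts of $G$, with the same weights. The type is $\{j:x(u_j)\ne x(\rho(u_j))\}$. This proves (a).

For (b), take the cut that corresponds to $M$, and move every copy belonging to a chosen bundle to the side of its root. No other tie changes. The only edges of nonzero weight that change represent edges of $G$ at free vertices.
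\end{proof}

The next lemma removes the dependence on large weights away from the free vertices.

\begin{lemma}\label{lem33}
Suppose an instance of Problem \ref{prb31} has $\nu$ vertices and integer costs. Suppose also that a cheapest consistent matching costs at most $\Delta$ more than a cheapest perfect matching, for a given integer $\Delta$. Then we can compute in polynomial time integer costs between $0$ and $O(\nu(\Delta+1))$ that have the same cheapest consistent matchings.
\end{lemma}

\begin{proof}
Let $\mu$ be the least cost of a perfect matching, and write $\partial O$ for the edges leaving a vertex set $O$. Edmonds' algorithm (see \cite[Chapters 25 and 26]{Sch}) gives half-integers $y_a$ for the vertices and half-integers $z_O\ge0$ for a laminar family of odd sets $O$, such that $\mu=\sum_ay_a+\sum_Oz_O$ and
\[
\bar c(ab):=c(ab)-y_a-y_b-\sum_{O:\,ab\in\partial O}z_O\ge0\qquad\text{for every edge }ab.
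\]
Every perfect matching $M$ therefore satisfies
\begin{equation}\label{eq1}
c(M)-\mu=\sum_{e\in M}\bar c(e)+\sum_Oz_O\bigl(|M\cap\partial O|-1\bigr).
\end{equation}
The numbers $\bar c(e)$ and $z_O$ appear on the right with non-negative integer coefficients. Let $\bar c'(e)$ and $z'_O$ be their minima with $\Delta+1$. After this replacement, the right side of \eqref{eq1} is unchanged if it was at most $\Delta$, and still exceeds $\Delta$ otherwise. Up to an additive constant it now equals $c'(M)/2$, where
\[
c'(e)=2\bar c'(e)+2\sum_{O:\,e\in\partial O}z'_O .
\]
These are the required costs, since a laminar family has $O(\nu)$ members.
\end{proof}

\section{Summing Pfaffians over a Hamming ball}\label{s4}

In this section $K$ is a skew-symmetric matrix of order $\nu$. For a set $S$ of even size, $p(S)=\Pf K[S]$ is the Pfaffian of the principal submatrix, with indices in increasing order. We use the following identity, known as the Wick relation.

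\begin{theorem}[see Dress and Wenzel \cite{DW}]\label{thm41}
Suppose $I$ and $J$ have odd size, and $I\sd J=\{i_1<\dots<i_t\}$. Then
\[
\sum_{j=1}^t(-1)^j\,p(I\sd\{i_j\})\,p(J\sd\{i_j\})=0.
\]
\end{theorem}

Let $B_1,\dots,B_\ell$ be disjoint intervals of indices, called blocks, all of the same fixed even size $d\ge4$. Let $o$ be an index outside the blocks, and let $C$ be a set of even size. Our goal is the ball sum
\begin{equation}\label{eq2}
\Sigma(C,r)=\sum_{R\subseteq[\ell],\ |R|\le r}p(C\sd B_R),\qquad 0\le r\le\ell.
\end{equation}

For $U\subseteq\{o\}\cup B_{[\ell]}$, let $\av(U)=\{j:B_j\cap U=\emptyset\}$ be the set of blocks that $U$ avoids. For $|U|$ even, define
\[
F(U,u)=\sum_{R\subseteq\av(U),\ |R|=u}p(C\sd U\sd B_R).
\]
Then $\Sigma(C,r)=\sum_{u=0}^rF(\emptyset,u)$ and $F(U,0)=p(C\sd U)$. Counting each $R$ once for each of its elements gives
\begin{equation}\label{eq3}
u\,F(\emptyset,u)=\sum_{j=1}^\ell F(B_j,u-1)\qquad(u\ge1).
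\end{equation}

Listing the sets $R$ would add $d$ indices to $U$ for every block chosen. The following recurrence adds only $d-1$ indices, and it also removes one index of our choice. By concentrating the removals on one block at a time we erase blocks from $U$, so that many branches lead to the same subproblem.

\begin{lemma}\label{lem42}
Suppose $|U|$ is even, $u\ge1$ and $a\in U\rs\{o\}$. Put $U'=U\rs\{a\}$ and $J=C\sd U\sd\{o\}$. There are signs $\sigma_i$, computable in polynomial time, such that the numbers $\alpha_i=\sigma_i\,p(J\sd\{i\})$ satisfy
\begin{equation}\label{eq4}
\begin{split}
&\alpha_aF(U,u)+\alpha_oF(U'\sd\{o\},u)\\
&\qquad+\sum_{j\in\av(U')}\ \sum_{i\in B_j\rs\{a\}}\alpha_i\,F\bigl(U'\cup(B_j\rs\{i\}),\,u-1\bigr)=0 .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $B_{j_0}$ be the block containing $a$. For each $R\subseteq\av(U')$ of size $u$, apply Theorem \ref{thm41} to $I_R=C\sd U'\sd B_R$ and $J$. Both sets have odd size, and
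\[
I_R\sd J=\{a,o\}\sd B_R .
\]

We first check that the sign of an index $i$ is the same in all relations in which $i$ occurs. This sign is determined by the parity of
\[
\bigl|\{a,o\}\cap[1,i]\bigr|+\sum_{j\in R}\bigl|B_j\cap[1,i]\bigr|.
\]
A block that does not contain $i$ contributes $0$ or $d$, which is even. So the sign depends on $R$ only through whether the block of $i$ is chosen by $R$. The index $o$ has no block. The index $a$ occurs only when its block is not chosen. Every other index occurs only when its block is chosen. Hence $i$ has a fixed sign $\sigma_i$.

Now add the relations and collect the terms of each index.
\begin{itemize}
\item The index $a$ occurs exactly when $R\subseteq\av(U')\rs\{j_0\}=\av(U)$. Since $I_R\sd\{a\}=C\sd U\sd B_R$, these terms sum to $\alpha_aF(U,u)$.
\item The index $o$ occurs for every $R$. These terms sum to $\alpha_oF(U'\sd\{o\},u)$.
\item An index $i\in B_j\rs\{a\}$ with $j\in\av(U')$ occurs exactly when $j\in R$. Put $U''=U'\cup(B_j\rs\{i\})$. Then $I_R\sd\{i\}=C\sd U''\sd B_{R\rs\{j\}}$ and $\av(U'')=\av(U')\rs\{j\}$. These terms sum to $\alpha_iF(U'',u-1)$.\qedhere
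\end{itemize}
\end{proof}

\begin{theorem}\label{thm43}
Suppose $p(S)\neq0$ for every set $S$ of even size, and fix $0<\gamma<1$. Then $\Sigma(C,r)$ can be computed with
\[
\gamma^{-(d-2)r}\,(1+d\gamma^{d-1})^{\ell}\,\nu^{O(1)}
\]
arithmetic operations. If $K$ is rational, all numbers have length polynomial in that of $K$.
\end{theorem}

\begin{proof}
Call a block \emph{irregular} for $U$ if it meets $U$ in a number of indices other than $0$ and $d-1$. We compute $F(\emptyset,0),\dots,F(\emptyset,r)$ by the following recursion, storing every value found.

(i) If $u=0$, compute the Pfaffian $p(C\sd U)$ directly.

(ii) If $u\ge1$ and $U=\emptyset$, use \eqref{eq3}.

(iii) Otherwise $U\rs\{o\}\ne\emptyset$, because $|U|$ is even. Choose $a\in U\rs\{o\}$, from an irregular block if there is one. Solve \eqref{eq4} for $F(U,u)$, which is possible since $\alpha_a\ne0$.

The pair $(u,|U\rs\{o\}|)$ decreases lexicographically, so the recursion ends. We claim that in every call at most one block is irregular, and
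\begin{equation}\label{eq5}
|U\rs\{o\}|+(d-2)u\le(d-2)r+2 .
\end{equation}
Both statements hold in the initial calls. Rule (ii) produces one irregular block, and makes the left side of \eqref{eq5} equal to $(d-2)u+2$, where $u\le r$. After rule (iii), only the block of $a$ can be irregular. In the call to $F(U'\sd\{o\},u)$ the left side of \eqref{eq5} drops by one. In the other calls it changes by $-1+(d-1)-(d-2)=0$. This proves the claim.

It remains to count the pairs $(U,u)$. There are $r+1$ choices for $u$, two for $U\cap\{o\}$, and at most $1+\ell2^d$ for the irregular block and its intersection with $U$. If $t$ blocks meet $U$ in $d-1$ indices, there are at most $\binom{\ell}{t}d^t$ choices for these intersections. By \eqref{eq5}, $(d-1)t\le(d-2)r+2$. Summing over such $t$ gives
\[
\sum_t\binom{\ell}{t}d^t
\le\gamma^{-(d-2)r-2}\sum_{t=0}^{\ell}\binom{\ell}{t}(d\gamma^{d-1})^t
=\gamma^{-(d-2)r-2}(1+d\gamma^{d-1})^\ell .
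\]
Each pair needs polynomially many Pfaffians and table lookups. Every stored value is a sum of at most $2^\ell$ principal Pfaffians of $K$, which bounds its length.
\end{proof}

For $d=4$, inequality \eqref{eq5} says that a ball of radius $r$ is summed while remembering only about $2r/3$ blocks.

\section{Lowering the base of the exponential}\label{s5}

We cover all types by balls, as in \cite{Dan}.

\begin{lemma}\label{lem51}
Fix $0<\lambda<1/2$ and $\eta>0$. We can list, in polynomial time per word, $O(2^{(1-h(\lambda)+\eta)\ell})$ words such that every word of $\{0,1\}^\ell$ is within distance $\lambda\ell$ of one of them.
\end{lemma}

\begin{proof}
Choose $\lceil b2^b/\binom{b}{\lfloor\lambda b\rfloor}\rceil$ random words of length $b$. The probability that some word is farther than $\lambda b$ from all of them is at most $2^be^{-b}<1$. So for a large constant $b$ there is a covering with at most $2^{(1-h(\lambda)+\eta)b}$ words. Take the product of $\lfloor\ell/b\rfloor$ copies of it, and use all patterns on the remaining coordinates.
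\end{proof}

\begin{proof}[Proof of Theorem \ref{thm11}]
Number the free vertices so that $u_1,\dots,u_\ell$ have degree at most $s$. Apply Lemma \ref{lem32} with $s_j=s$ for $j\le\ell$, and with the least permitted $s_j$ for $j>\ell$.

\emph{Step 1: the other bundles.} Try all $2^{k-\ell}$ choices for the bundles with $j>\ell$. Delete the edges of an avoided bundle, and delete the ends of a contained bundle. This leaves an instance of Problem \ref{prb31} with $\ell$ bundles of size $s$ on $\nu=O(N)$ vertices. It suffices to solve it in time $O^*(c_s^\ell)$, since we can then compare the resulting cuts of $G$. In the bit model, Lemma \ref{lem32}(b) lets us apply Lemma \ref{lem33} with $\Delta=mW$. So there we may assume that all costs are polynomial in $N$ and $W$.

\emph{Step 2: the matrix.} Order the vertices so that every $B_j$ is an interval and the ends of each bundle edge are consecutive. Put $\tau=2^{2\nu+2}$, which is at least four times the number of perfect matchings. Take the signing of Theorem \ref{thm22} and multiply the entries of each edge $e$ by $\tau^{-c(e)}$. For each bundle edge $\{a,a+1\}$, divide row $a$ and column $a$ by the entry in position $(a,a+1)$.

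The bundle edges are disjoint, so all their entries above the diagonal are now $1$. The term of each perfect matching $M$ is $\Lambda\tau^{-c(M)}$, with one common factor $\Lambda\ne0$. Let $K$ be this matrix with the bundle entries set to zero. A pair of consecutive indices is interleaved with no other pair, so removing a bundle edge and its ends does not change a term. Hence
\begin{equation}\label{eq6}
\Pf K[V_0\cup B_Y]=\Lambda\sum_{M\text{ of type }Y}\tau^{-c(M)}\qquad(Y\subseteq[\ell]).
\end{equation}

Let $\mu$ be the least cost of a consistent matching, and put $\theta=|\Lambda|\tau^{-\mu}$. For $C=V_0\cup B_{Y_0}$, the ball sum \eqref{eq2} adds \eqref{eq6} over all $Y$ with $|Y\sd Y_0|\le r$. Its absolute value is at least $\theta$ if the ball contains the type of an optimal matching. Otherwise it is at most $\theta/4$.

\emph{Step 3: making all Pfaffians nonzero.} The nonzero entries of $K$ have the form $\pm2^t$ with $t$ an integer. Let $L$ bound all these $|t|$, so that $\theta\ge2^{-L\nu}$. Let $Q$ be the skew-symmetric matrix with all entries above the diagonal equal to $1$. Replace $K$ by $\widetilde K=K+2^{-D}Q$, for an integer $D>L$.

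All off-diagonal entries of $2^D\widetilde K$ are odd integers, and a set of even size has an odd number of perfect matchings. So no principal Pfaffian of $\widetilde K$ of even order vanishes. The replacement changes each principal Pfaffian by at most $2^{-D}\nu^\nu2^{(L+1)\nu}$. For a suitable $D=O(\nu(L+\log\nu))$, each ball sum therefore changes by less than $\theta/4$. Every ball containing an optimal type still has a larger absolute sum than every ball containing none.

In the bit model $L$ and $D$ are polynomial in $N$ and $W$. In the arithmetic model they have polynomially many digits, and we form the entries by repeated squaring.

\emph{Step 4: searching the balls.} Put
\[
d=2s,\qquad \gamma=\frac{d-2}{d(d-1)},\qquad \lambda=\frac{\gamma^{d-2}}{1+\gamma^{d-2}},\qquad r=\lfloor\lambda\ell\rfloor .
\]
For each word $Y_0$ of Lemma \ref{lem51}, compute the ball sum of $\widetilde K$ by Theorem \ref{thm43}, taking any vertex of $V_0$ as $o$. We have $2^{h(\lambda)}=(1+\gamma^{d-2})\gamma^{-(d-2)\lambda}$. So the total time is
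\begin{equation}\label{eq7}
O^*\!\left(\Bigl(2^{1+\eta}\,\frac{1+d\gamma^{d-1}}{1+\gamma^{d-2}}\Bigr)^{\ell}\right).
\end{equation}
Since $d\gamma<1$, the base is smaller than $2$ for small $\eta$, and we call it $c_s$. For $s=2$ we have $\gamma=1/6$ and
\[
2\cdot\frac{1+1/54}{1+1/36}=\frac{220}{111}<1.982,
\]
so we may take $c_2=1.982$.

The balls cover all types, so a ball with the largest absolute sum contains an optimal type. We solve a minimum-cost perfect matching problem for every type in this one ball. As $\lambda\le1/37$, there are at most $2^{h(1/37)\ell}\le1.2^\ell$ such types, which is within \eqref{eq7}.
\end{proof}

\section{Reducing the running time by separators}\label{s6}

We begin with the polynomial factor. A \emph{solved graph} is a weighted graph together with a maximum-weight matching and the dual solution and blossoms by which Edmonds' algorithm certifies it.

\begin{theorem}[Lipton and Tarjan \cite{LT}, see also \cite{GMG}]\label{thm61}
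Let $H$ be a simple planar graph on $\nu$ vertices. If $H-v$ is solved, then one search of Edmonds' algorithm solves $H$ in time $O(\nu\log\nu)$. Inserting the vertices along a recursive separator decomposition solves $H$ from scratch in time $O(\nu^{3/2}\log\nu)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm13}]
Apply Lemma \ref{lem32} with the least permitted $s_j$, numbered so that $s_1\ge\dots\ge s_k$. Their average is at most $\bar s+1$. Give each edge $e$ of $H_0$ the weight $L-c(e)$, where $L>2\sum_e|c(e)|$. Every graph $H_0[V_0\cup B_Y]$ has a perfect matching, so its maximum-weight matchings are its cheapest perfect matchings.

Solve $H_0[V_0]$ once. Then traverse a binary tree of depth $k$. At level $j$, one child keeps the current solved graph, and the other inserts the $2s_j$ vertices of $B_j$ into a copy of it. The leaf of type $Y$ solves $H_0[V_0\cup B_Y]$. Adding the bundles with $j\notin Y$ gives a cheapest matching of that type, and we keep the best one.

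The traversal takes time $O(\sum_j2^js_jN\log N)$. The sequences $2^j$ and $s_j$ are oppositely ordered, so Chebyshev's sum inequality gives $\sum_j2^js_j\le2^{k+1}(\bar s+1)$.
\end{proof}

For Theorem \ref{thm12} we use the following lemma, proved in Appendix \ref{a1}. Let $X$ be a set of size $q$, let $\Omega=X\times X\times[\kappa]$ and $\nu=|\Omega|$. We call $(u,v,i)\in\Omega$ a \emph{wire} with tail $u$ and head $v$. For $I\subseteq\Omega$, let $I_u$ be its wires with tail $u$, and $I^v$ its wires with head $v$.

\begin{lemma}\label{lem62}
For every $\varepsilon>0$ there is an integer $q\ge1/\varepsilon$ such that the following holds for every $\kappa$. Given the tables of integer-valued functions $f_u$ and $g_v$, the sum
\begin{equation}\label{eq8}
\sum_{I\subseteq\Omega}\ \prod_{u\in X}f_u(I_u)\prod_{v\in X}g_v(I^v)
\end{equation}
can be computed with $2^{\varepsilon\nu}\nu^{O(1)}$ arithmetic operations. All numbers have length polynomial in $\nu$ and in the length of the longest table entry.
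\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm12}]
Take $q$ from Lemma \ref{lem62} for $\varepsilon/(6s)$. We may assume that $k$ is large in terms of $q$ and $s$, since otherwise Theorem \ref{thm11} gives polynomial time. Discard the edges of weight zero and the free vertices of degree zero. Let $U$ be the set of remaining free vertices. An \emph{incidence} is a pair of a vertex of $U$ and an edge at it. There are at most $sk$ incidences, and they will be the wires.

\emph{Heads.} The graph $G-U$ is planar, so we can find in polynomial time a tree decomposition with bags of size $O(\delta k+1)$ \cite{ST}. Charge each incidence to the other end of its edge, if that end is outside $U$. Root the decomposition. Repeatedly take a lowest node whose subtree contains unmarked vertices of total charge more than $sk/q$. Put its bag into a set $Z$, and mark all vertices of its subtree. This happens at most $q$ times. Afterwards $|Z|=O(q\delta k+q)$, and each component of $G-U-Z$ has charge at most $sk/q$.

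Let each such component, with all its incident edges, form a piece. Let each remaining edge form a piece by itself. Every piece has at most $sk/q$ incidences. Distribute the pieces greedily into $q$ classes with at most $2sk/q$ incidences each. The head of an incidence is its class.

\emph{Tails.} The signature of a vertex of $U$ is the multiset of heads of its incidences. There are at most $(q+1)^s$ signatures. Divide the vertices of each signature as evenly as possible among $q$ groups. The tail of an incidence is the group of its vertex. For a given tail and head, the number of incidences is at most
\[
2sk/q^2+s(q+1)^s\le\kappa:=\lfloor3sk/q^2\rfloor .
\]
Pad with dummy wires to obtain $\Omega$. Then $\nu\le3sk$.

\emph{Tables.} Try all ways of assigning sides to $Z$. A set $I$ of wires places the free end of an incidence on side $1$ if the incidence is in $I$, and on side $0$ otherwise. Let $f_u(I_u)$ be $1$ if $I_u$ has no dummy wire and contains all or none of the incidences of each vertex in group $u$. Let it be $0$ otherwise.

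Let $\mu_v(I^v)$ be the largest weight of cut edges in class $v$, over all sides for the vertices of its components. Dynamic programming on the tree decomposition finds it in time $O^*(2^{O(\delta k)})$. Put
\[
g_v=\tau^{\mu_v-\min\mu_v},\qquad\tau=2^{k+1}.
\]
In the bit model the exponent is at most $mW$. Each table has $2^{\nu/q}\le2^{\varepsilon k/2}$ entries.

Up to a common positive factor, \eqref{eq8} is now the sum of $\tau^{\mu(x)}$ over all $x:U\to\{0,1\}$. Here $\mu(x)$ is the largest weight of a cut extending $x$ and the sides of $Z$. We can prescribe the side of a vertex of $U$ by changing one table $f_u$. Fix these sides one at a time, always keeping the choice with the larger sum. Since $\tau>2^k$, this keeps a maximizer of $\mu$. Extend it to a cut by dynamic programming, and return the best cut over all assignments to $Z$.

The total time is $O^*(2^{\varepsilon k/2+O(q\delta k)})$, which is $O^*(2^{\varepsilon k})$ for small $\delta$.
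\end{proof}

\section{Application to drawings with $k$ crossings}\label{s7}

As usual, no edge of a drawing crosses itself, and no three edges cross at one point.

\begin{theorem}\label{thm71}
Suppose $G$ has $n$ vertices and is given with a drawing in the plane with $k$ crossings. Put $n'=n+k$. A maximum cut can be found deterministically within each of the following bounds.

(a) For integer weights such that at every crossing one of the two edges has $|w(e)|\le W$: $1.982^k$ times a polynomial in $W$ and the input length.

(b) For real weights in the arithmetic model: $1.982^k\,n'^{\,O(1)}$.

(c) For real weights, without multiplying weights: $O(n'^{\,3/2}\log n'+2^kn'\log n')$.

(d) For unit weights: $O(c^k\,n'^{\,3/2}\log n')$, where $c<2$ is an absolute constant.
\end{theorem}

\begin{proof}
At each crossing, subdivide both edges and join the two new vertices by an edge of weight zero. Let $P$ consist of these $k$ edges. Contracting $P$ turns each crossing into a vertex, so it gives a planar graph. In each edge of $P$, take as the root the end that lies on the original edge of larger absolute weight. Every free vertex then has degree at most two. Deleting $k$ edges makes $G$ planar, so the new graph has size $O(n')$.

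An original edge $e$ has become a path. Give one edge of this path the weight $w(e)$, and give the others the weight $-|w(e)|$. Fix the sides of the two ends. If none of the other edges is cut, the path contributes exactly what $e$ did. If one of them is cut, the path contributes at most $\max\{w(e),0\}-|w(e)|=\min\{w(e),0\}$, which is no more than $e$ did. So a maximum cut of the new graph restricts to a maximum cut of $G$.

Now (a) and (b) follow from Theorem \ref{thm11} with $s=2$ and $\ell=k$, and (c) follows from Theorem \ref{thm13}.

For (d), write the bound in (a) as $O(1.982^kn'^{\,a})$. If $n'^{\,a}\le1.004^k$, this is $O(1.99^k)$. Otherwise $\sqrt{n'}>1.004^{k/(2a)}$, and the bound in (c) is $O\bigl((2/1.004^{1/(2a)})^k\,n'^{\,3/2}\log n'\bigr)$.
\end{proof}

\section{Conclusion and discussion}

We converted maxcut on $k$-contraction apex graphs to a planar matching problem with bundled edges, and summed its generating functions over Hamming balls by a recurrence derived from the Wick relation. In our two models this gives a base below $2$ at bounded average degree, and the base $1.982$ for crossings.

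Three limitations remain. First, we do not improve the base when the degrees of the free vertices are unrestricted, and $c_s$ tends to $2$ as $s$ grows. Second, in the bit model the time of Theorems \ref{thm11} and \ref{thm12} is polynomial in $W$ rather than in $\log W$. Third, we do not obtain time $2^{o(k)}N^{O(1)}$ when the planar part has treewidth $\Omega(k)$. We do not know whether that bound is possible, even for unweighted graphs with $k$ crossings.

\appendix
\section{Proof of Lemma \ref{lem62}}\label{a1}

As noted in Section \ref{s1}, subexponential algorithms for sums of this kind are known \cite{ETH}. We prove the form that we need so that the paper is self-contained. Step 1 interpolates parity on the middle layers of a cube, as Alman and Williams \cite{AW} do for the Walsh--Hadamard matrix.

Choose $0<\eta\le1/4$ and $b=2^\beta$ with $2h(2\eta)+2/b\le\varepsilon$. Put $t=\lceil\eta^{-3}\rceil$ and $q=b^t$, and identify $X$ with $(\mathbb F_2^\beta)^t$. Write $f(I)=\prod_uf_u(I_u)$ and $g(J)=\prod_vg_v(J^v)$. Order $\Omega$ so that each \emph{cable} $\{u\}\times\{v\}\times[\kappa]$ is an interval. For an $\Omega\times\Omega$ matrix $A$, define
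\[
\Phi(A)=\sum_{|I|=|J|}f(I)\,g(J)\det A[I,J].
\]
The sum \eqref{eq8} is $\Phi(\mathrm{Id})$. Let the \emph{position} of a row be the tail of its wire, and let the position of a column be the head of its wire.

\emph{Step 1: a decomposition of the identity.} We write $\mathrm{Id}=L+R$, where $R$ has rank at most $\eta\nu$, and every nonzero entry of $L$ joins positions that differ in at most $\eta t$ of the $t$ coordinates.

Group the wires $(u,v,i)$ by the pair $(u+v,i)$. In a group with $u+v=a$, index rows and columns by their positions. The identity then becomes the $q\times q$ matrix $T_a$ of translation by $a$. Let $a^{(j)}$ agree with $a$ in coordinate $j$ and be zero elsewhere. Put
\[
S_a=\sum_{j=1}^t\tfrac12\bigl(T_0-T_{a^{(j)}}\bigr).
\]
The characters $\chi$ of $X$ form a common eigenbasis of all translations. On $\chi$, the eigenvalue of $S_a$ is $\xi=|\{j:\chi(a^{(j)})=-1\}|$, and the eigenvalue of $T_a$ is $(-1)^\xi$.

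For a uniformly random $\chi$, the number $\xi$ is a sum of independent indicator variables, with variance at most $t/4$. By Chebyshev's inequality, it lies within $\eta t/2$ of its mean except with probability at most $1/(\eta^2t)\le\eta$. Let $\phi_a$ be the polynomial of degree at most $\eta t$ that interpolates $(-1)^\xi$ on the integers in this range. Then $T_a-\phi_a(S_a)$ has rank at most $\eta q$. Nonzero entries of $S_a$ join positions that differ in at most one coordinate. So the matrices $\phi_a(S_a)$, taken over all groups, form the required $L$.

\emph{Step 2: interpolation.} Obtain $L(z)$ by multiplying each entry of $L$, with row position $u$ and column position $v$, by $\prod_{j:\,u_j\ne v_j}(1-z/j)$. The polynomial $\Psi(z)=\Phi(L(z)+R)$ has degree at most $\eta t\nu$, and $\Psi(0)$ is the desired sum. Put $e=\lfloor\eta\nu\rfloor+1$. Since $te>\eta t\nu$, the Chinese remainder theorem recovers $\Psi$ from its residues modulo $(z-j)^e$ for $j=1,\dots,t$.

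\emph{Step 3: one residue.} Fix $j$, and write $L(z)+R=L(j)+E$, where $E=R+(z-j)E'(z)$ and $E'$ is a polynomial matrix. The formula for the determinant of a sum gives
\begin{equation}\label{eq9}
\det(L(j)+E)[I,J]=\sum\sigma(I',I'')\,\sigma(J',J'')\,\det E[I',J']\,\det L(j)[I'',J''].
\end{equation}
The sum is over partitions $I=I'\cup I''$ and $J=J'\cup J''$ with $|I'|=|J'|$. The sign $\sigma(I',I'')$ has a factor $-1$ for each pair $i''<i'$ with $i'\in I'$ and $i''\in I''$.

By the same formula and the rank bound on $R$, a minor of $E$ of order $y\ge\lfloor\eta\nu\rfloor$ is divisible by $(z-j)^{y-\lfloor\eta\nu\rfloor}$. So modulo $(z-j)^e$ we need only the sets with $|I'|=|J'|\le2\eta\nu$. We enumerate these at most $2^{2h(2\eta)\nu}$ pairs and compute their minors. We also enumerate the parities of the intersections of $I''$ and $J''$ with each cable. There are $4^{q^2}$ choices, which is a constant.

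It remains to sum over $I''$ and $J''$. An entry of $L(j)$ vanishes unless its two positions agree in coordinate $j$. So after sorting rows and columns by this coordinate, $L(j)$ is block diagonal with $b$ blocks of order $\nu/b$. Its minor on $I'',J''$ is the product of the minors of the blocks, times the signs of the two sorting permutations. Here a non-square minor counts as zero. Each cable is an interval lying in one row block and in one column block, so these signs are determined by the enumerated parities.

With $I'$ and $J'$ fixed, the signs in \eqref{eq9} are products over the elements of $I''$ and $J''$. Each $f_u$, each $g_v$ and each parity condition involves only one block. Hence the sum over $I''$ and $J''$ is, up to a known sign, a product of $b$ sums with at most $4^{\nu/b}$ terms each.

In total we use $2^{(2h(2\eta)+2/b)\nu}\nu^{O(1)}\le2^{\varepsilon\nu}\nu^{O(1)}$ operations. The entries of $L$ and $R$ come from a finite set of rationals that depends only on $\varepsilon$, so all numbers have the stated length.\qed

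\end{document}
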